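# Disturbance-Independent Approximate Simulation for Linear Systems under White Noise and Impulses without Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust approximate simulation bounds the output error between a concrete system and its abstraction in terms of the size of the disturbance and, for impulses, their dwell time. Such bounds say nothing about white noise or about impulses that may arrive arbitrarily close together. We determine exactly when a hard bound is still possible, for stabilizable linear systems with measured state and unconstrained input. If $H_2$ almost disturbance decoupling is solvable, a memoryless nonlinear interface enforces the disturbance-free error bound, plus an arbitrarily small constant, for all time and with probability one under white noise of any intensity. All moments of the error state and corrective input remain bounded. Otherwise, under nondegenerate white noise, every causal interface almost surely lets the error state diverge or the output error reach order $\sqrt{\log t}$. In the solvable case, the same interface keeps its error bound under finite-energy disturbances and under impulses of any size and spacing, provided the impulses do not displace the output instantaneously. That restriction is necessary. Finally, if memory is allowed, a small hard bound under white noise costs the same order of quadratic effort as a root-mean-square bound of equal size.

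## I. Introduction

### A. Motivation

In hierarchical control, a planner works with a simple abstract model, and an interface makes the concrete system follow the plan. Approximate simulation [1] supplies a number $\epsilon$ that the output error never exceeds. A plan that clears every obstacle by $\epsilon$ is then safe.

Kurtz, Wensing and Lin [2] extended this guarantee to disturbed systems. Their bounds require a known disturbance magnitude and, for impulses, a known dwell time. They left finite-energy and stochastic disturbances for future work. These assumptions are hard to remove with a linear interface, whose error scales with the disturbance. Under white noise that error is Gaussian, so it has no hard bound unless the noise is decoupled exactly.

We ask when *any* interface can give a hard bound that does not depend on the disturbance. The answer is a single matrix equation, $\Pi B_d=0$, where $\Pi$ is a limit of Riccati solutions and $B_d$ is the disturbance matrix. This equation says that linear feedback can make the error *variance* arbitrarily small. We show that it holds exactly when nonlinear feedback can confine the error with probability one without letting the state diverge. No invertibility, relative-degree, minimum-phase or matching assumption is made.

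### B. Related Work

Approximate simulation has recently been developed for nonlinear systems [3]. Stochastic simulation functions [4], [5] bound the output error in probability or in expectation.

Hard bounds without a known disturbance bound are available for particular classes of systems. Funnel control [6], [7] treats minimum-phase systems with a known relative degree and, unlike our method, needs no plant model. Lasry and Lions [8] confine a fully actuated, nondegenerate diffusion to a domain. Stochastic barrier functions [9] certify almost-sure safety once a suitable barrier has been found. Bounded variance under a hard *input* bound is studied in [10], [11]. We know of no earlier necessary and sufficient condition for a general linear system and output.

The condition $\Pi B_d=0$ comes from the theory of almost disturbance decoupling [12]–[14], which concerns small linear gains. Our construction also draws on switching among nested linear designs [15], splitting the state among several gains [16], conjugate Lyapunov functions [17], and splitting a disturbance among linear responses [18]. The new step is to combine infinitely many designs so that their output budgets are summable, while one of them can always absorb the noise.

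Section II fixes the setting. Section III constructs the interface, proves the converse statements and determines the cost of a hard bound. Section IV revisits the robot of [2], and Section V concludes.

## II. Background

### A. Approximate Simulation for Linear Systems

The concrete system is $\dot x_1=A_1x_1+B_1u_1+B_dd$, $y_1=C_1x_1$. The abstract system is $\dot x_2=A_2x_2+B_2u_2$, $y_2=C_2x_2$. As in [1], [2], assume that $(A_1,B_1)$ is stabilizable and that $PA_2=A_1P+B_1Q$ and $C_2=C_1P$ for some $P,Q$.

Fix a matrix $R$ and write $u_1=Ru_2+Qx_2+v$. With $x=x_1-Px_2\in\mathbb R^n$, $y=y_1-y_2$ and $w=\int d\,dt\in\mathbb R^q$, we obtain
$$dx=(Ax+Bv+Fu_2)\,dt+E\,dw,\qquad y=Cx+Dv. \tag{1}$$
Here $(A,B,C,E)=(A_1,B_1,C_1,B_d)$, $F=B_1R-PB_2$ and $D=0$. We allow any $D$, so that inputs can be included among the constrained signals. White noise corresponds to a Brownian motion $w$, and an impulse to a jump of $w$. We write $A_K=A+BK$ and $C_K=C+DK$.

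A nominal design consists of $K_0$, $M\succ0$ and $\lambda>0$ with
$$M\succeq C_{K_0}^TC_{K_0},\qquad A_{K_0}^TM+MA_{K_0}\preceq-2\lambda M.$$
If $w=0$ and $\|u_2\|\le\bar u$, the interface $v=K_0x$ guarantees [1]
$$\|y(t)\|\le\epsilon_0:=\max\Big\{\sqrt{x(0)^TMx(0)},\ \|\sqrt MF\|\,\bar u/\lambda\Big\}. \tag{2}$$
We fix such a design and assume $\|u_2\|\le\bar u$ throughout. Random signals are assumed progressively measurable.

**Remark 1.** We do not use the repeated-impulse bound of [2, Proposition 2], which needs a correction. For $\dot x=-x+d$ with unit impulses one time unit apart, that bound is arbitrarily close to $1$, whereas the peaks tend to $1/(1-e^{-1})$.

### B. Almost Disturbance Decoupling

For $\alpha>0$, let $x^T\Pi_\alpha x$ be the minimum of
$$\int_0^\infty\big(\|y\|^2+\alpha\|x\|^2+\alpha\|v\|^2\big)\,dt$$
for (1) with $w=0$, $u_2=0$ and initial state $x$. As $\alpha\downarrow0$, the Riccati solutions $\Pi_\alpha$ decrease to a matrix $\Pi\succeq0$. Passing to the limit in their dissipation inequalities gives
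$$2x^T\Pi(Ax+Bv)+\|Cx+Dv\|^2\ge0\quad\text{for all }x,v. \tag{3}$$
The $H_2$ almost disturbance decoupling condition is
$$\Pi E=0. \tag{4}$$

It is known [13], [14] that $\ker\Pi=\mathcal S^*+\mathcal V^{\le}$. Here $\mathcal S^*$ is the smallest subspace such that $x\in\mathcal S^*$ and $Cx+Dv=0$ imply $Ax+Bv\in\mathcal S^*$. The subspace $\mathcal V^{\le}$ is the largest one that, for some $K$, is $A_K$-invariant, lies in $\ker C_K$, and carries only eigenvalues with nonpositive real part.

We use only one consequence of this description. If $(A,B,C,D)$ has no invariant zero on the imaginary axis, then for small $\mu>0$, replacing $A$ by $A+\mu I$ preserves stabilizability and $\ker\Pi$. In that case we fix such a $\mu$. Otherwise we set $\mu=0$.

We also use the Tarski–Seidenberg theorem, and the fact that a positive semialgebraic function of $\sigma$ is asymptotic to $c\sigma^{-\beta}$ as $\sigma\downarrow0$, for some $c>0$ and rational $\beta$ [19].

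## III. Main Results

### A. Sure Precision

**Definition 1.** A *causal interface* is any rule producing a locally integrable input $v$ from present and past information. For Brownian or Poisson disturbances, this means that $v$ is progressively measurable for a filtration to which $w$ is adapted and of which its future increments are independent.

An interface has *sure precision* $\epsilon$ if solutions exist for all time and $\|y(t)\|\le\epsilon$ for almost every $t$. It is *nondivergent* if $\liminf_{t\to\infty}\|x(t)\|<\infty$. Both properties are required for every disturbance under consideration, or with probability one if the disturbance is random.

Nondivergence is a weak requirement that rules out hiding an instability from the output. The impulses that do not force the output to jump form the subspace
$$\mathcal J=\{d\in\mathbb R^q:\ CEd\in\operatorname{im}D\}.$$
When $D=0$, this is $\ker(C_1B_d)$.

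The first lemma identifies the obstruction. It is an unstable subsystem that the input can influence only through the error $y$.

**Lemma 1.** *Write $\Pi=T^TT$ with $T$ of full row rank. There are matrices $Z,L$ such that all eigenvalues of $Z$ have positive real part and*
$$TA=ZT+LC,\qquad TB=LD. \tag{5}$$

*Proof.* If $Tx=0$ and $Cx+Dv=0$, the nonnegative form (3) vanishes at $(x,v)$. Thus $(x,v)$ lies in its kernel, which gives $T(Ax+Bv)=0$. Hence $T(Ax+Bv)$ is a linear function of $\eta=Tx$ and $y=Cx+Dv$.

Let $Y=C\ker T+\operatorname{im}D$. Then $y=G\eta+y_0$ for a matrix $G$ with range in $Y^\perp$, where $\eta$ and $y_0\in Y$ vary independently. We can therefore write $T(Ax+Bv)=Z_0\eta+L_0y$ with $L_0=0$ on $Y^\perp$. Taking $y_0=-L_0^T\eta$ in (3) yields
$$Z_0+Z_0^T+G^TG\succeq L_0L_0^T.$$
The matrices $Z=Z_0+G^TG$ and $L=L_0-G^T$ satisfy (5). Since $L_0G=0$, they also satisfy $Z+Z^T\succeq LL^T$.

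Suppose $\theta^*Z=s\theta^*$ with $\theta\ne0$ and $\operatorname{Re}s\le0$. The last inequality forces $\theta^*L=0$. By (5), $\theta^*T$ is then a left eigenvector of $A$ with eigenvalue $s$ that annihilates $B$. This contradicts stabilizability. ∎

In particular, $\Pi=0$ whenever $\begin{bmatrix}sI-A&-B\\C&D\end{bmatrix}$ has full row rank for all $\operatorname{Re}s>0$. Indeed, a left eigenvector $\theta$ of $Z$ would give the left null vector $[\theta^*T,\ \theta^*L]$.

The second lemma supplies the linear designs that we will combine. Let $E_J$ be $E$ composed with the orthogonal projection onto $\mathcal J$.

**Lemma 2.** *Assume (4). For every $\sigma>0$ there are $K$ and $S\succ0$ with*
$$A_KS+SA_K^T+2\mu S+EE^T\prec0,\qquad \|C_KS^{1/2}\|\le\sigma,\qquad S\succeq E_JE_J^T. \tag{6}$$

*Proof.* Replacing $A$ by $A+\mu I$, we may take $\mu=0$. Choose $N$ with $CE_J+DN=0$, and put $G=AE_J+BN$ and $E'=[\sqrt2E,\ G]$. By (4) and (5), $TE'=0$.

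Let $K'$ be the optimal gain for $\Pi_\alpha$. The controllability Gramian $S_0$ of $(A_{K'},E')$ satisfies
$$\operatorname{tr}(C_{K'}S_0C_{K'}^T)\le\operatorname{tr}(E'^T\Pi_\alpha E'),$$
and the right side tends to zero with $\alpha$. Take $\alpha$ small, and add to $S_0$ a small multiple of the Gramian of $(A_{K'},I)$. This gives $S'\succ0$ with $A_{K'}S'+S'A_{K'}^T+E'E'^T\prec0$ and $\|C_{K'}S'^{1/2}\|\le\sigma$.

Set $S=S'+E_JE_J^T$ and $K=(K'S'+NE_J^T)S^{-1}$. Then
$$A_KS=A_{K'}S'+GE_J^T,\qquad C_KS=C_{K'}S'.$$
The first inequality in (6) follows from $GE_J^T+E_JG^T\preceq GG^T+EE^T$. The second follows from $S'S^{-1}S'\preceq S'$. ∎

### B. A Disturbance-Independent Interface

The function $V$ below plays the role of a robust simulation function. Its *domain* certifies the error bound, and the disturbance affects only how large $V$ becomes within that domain.

**Theorem 1.** *Assume (4) and let $\delta>0$. There exist*

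- *an open convex set $\mathcal D\supset\{x:x^TMx\le\epsilon_0^2\}$ with $\mathcal D+E\mathcal J=\mathcal D$,*
- *a $C^1$ feedback $k$ on $\mathcal D$ with $k(0)=0$,*
- *a convex $C^2$ function $V:\mathcal D\to[0,\infty)$ with compact sublevel sets, and a continuous function $H\ge0$,*

*such that, for all $x\in\mathcal D$ and $\|u_2\|\le\bar u$,*
$$\|Cx+Dk(x)\|\le\epsilon_0+\delta, \tag{7}$$
$$\nabla V\cdot(Ax+Bk(x)+Fu_2)\le\lambda\epsilon_0-H. \tag{8}$$
*Moreover, the following hold as $V(x)\to\infty$.*

*(a) $\|x\|+\|k(x)\|=O(V^\theta)$ for every $\theta>0$, and $\sqrt V=o(H)$.*

*(b) $\operatorname{tr}(E^T\nabla^2V\,E)=o(H)$ and $\|E^T\nabla V\|^2=o(HV)$.*

*(c) Uniformly for $d$ in bounded subsets of $\mathcal J$, the increment $\Delta=V(x+Ed)-V(x)$ satisfies $\Delta=o(V)$ and $\Delta-\nabla V\cdot Ed=o(H)$.*

*(d) If there is no invariant zero on the imaginary axis, then $V=O(H)$ and $\|E^T\nabla V\|=o(H)$.*

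*Proof.*

**Step 1: a sequence of linear designs.** Consider the infimum of those $\Lambda\ge1$ for which (6) has a solution with $\|K\|\le\Lambda$, $\Lambda^{-1}I\preceq S\preceq\Lambda I$, and first left-hand side $\preceq-\Lambda^{-1}I$. This infimum is finite by Lemma 2 and semialgebraic in $\sigma$. It therefore grows at most polynomially in $1/\sigma$.

Choose solutions $(K_j,S_j)$ with such polynomial bounds for $\sigma=2^{-j}$, $j\ge j_0$, where $j_0$ will be taken large. Define
$$\bar A_j=A_{K_j},\qquad |z|_j^2=\frac{z^TS_j^{-1}z}{nj^2}.$$
There is a constant $a$, independent of $j_0$, such that $\Lambda_j=e^{aj}$ satisfies
$$\|K_j\|\le\Lambda_j,\qquad \Lambda_j^{-1}\|z\|\le|z|_j\le\Lambda_j\|z\|,$$
$$e^{-\Lambda_jt}|z|_j\le|e^{\bar A_jt}z|_j\le e^{-(\mu+1/\Lambda_j)t}|z|_j. \tag{9}$$
By (6), the Gramian of $(\bar A_j+\mu I,E)$ is at most $S_j$. Writing $E_i$ for the columns of $E$, we get
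$$\sum_i\int_0^\infty e^{2\mu t}|e^{\bar A_jt}E_i|_j^2\,dt\le j^{-2}. \tag{10}$$
The other two inequalities in (6) give
$$\|C_{K_j}z\|\le\sqrt n\,j2^{-j}|z|_j,\qquad |Ed|_j\le\|d\|/j\quad(d\in\mathcal J). \tag{11}$$

**Step 2: a barrier for each design.** Let $g(r)=\cosh r-1$ and
$$\Phi_j(z)=\int_0^\infty g\big(|e^{\bar A_jt}z|_j\big)\,dt.$$
This function is smooth, and $\nabla\Phi_j(z)\cdot\bar A_jz=-g(|z|_j)$. The second derivative of $g(|\cdot|_j)$ at $z$ in direction $h$ lies between $|h|_j^2$ and $\cosh(|z|_j)|h|_j^2$. Also $g(tr)\le t^2g(r)$ for $0\le t\le1$. With (9), these facts give
$$\frac{g(|z|_j/2)}{2\Lambda_j}\le\Phi_j(z)\le\frac{g(|z|_j)}{2(\mu+1/\Lambda_j)},\qquad \|\nabla\Phi_j(z)\|\le\Lambda_j^2\sinh|z|_j, \tag{12}$$
$$\frac{\|h\|^2}{2\Lambda_j^3}\le h^T\nabla^2\Phi_j(z)h\le\cosh(|z|_j)\int_0^\infty|e^{\bar A_jt}h|_j^2\,dt. \tag{13}$$
In the noise directions, (10) makes the upper bound in (13) independent of $\Lambda_j$. This is the reason for integrating along the flow.

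Fix a smooth convex $\psi:[0,2)\to[0,\infty)$ with $\psi(t)=t$ on $[0,1]$ and $\psi(t)\to\infty$ as $t\uparrow2$. Put
$$c_j=e^{j^2},\qquad \Psi_j=c_j^2\,\psi(\Phi_j/c_j)\quad\text{on }O_j=\{\Phi_j<2c_j\},$$
and $\Psi_j=\infty$ elsewhere. Thus $\Psi_j\ge c_j\Phi_j$, with equality where $\Phi_j\le c_j$.

By (12), $|z|_j\le3j^2$ on $O_j$ for all large $j$. Choose $j_0$ so that this holds for $j\ge j_0$ and
$$3\sqrt n\sum_{j\ge j_0}j^32^{-j}\le\delta. \tag{14}$$
Each $\Psi_j$ is strongly convex and tends to infinity at the boundary of $O_j$. Its gradient is therefore a diffeomorphism from $O_j$ onto $\mathbb R^n$. The inverse is $\xi_j=\nabla\Psi_j^*$, where the star denotes the convex conjugate. By (13),
$$\xi_j(0)=0,\qquad 0\prec\xi_j'(p)\preceq(2\Lambda_j^3/c_j)\,I. \tag{15}$$

For the nominal design, put
$$\Psi_0^*(p)=\epsilon_0\big(\sqrt{1+p^TM^{-1}p}-1\big),\qquad \xi_0=\nabla\Psi_0^*.$$
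The map $\xi_0$ takes values in the ellipsoid $z^TMz\le\epsilon_0^2$. On that ellipsoid the conjugate $\Psi_0$ takes values in $[0,\epsilon_0]$. Unless indicated otherwise, sums below run over $j=0$ and $j\ge j_0$.

**Step 3: combining the designs.** Let $U=\sum_j\Psi_j^*$. By (15), $U$ is $C^2$ with positive definite Hessian. Hence $\nabla U=\sum_j\xi_j$ is a $C^1$ diffeomorphism from $\mathbb R^n$ onto an open set $\mathcal D$. Define $V=U^*$. On $\mathcal D$ we have $\nabla V=(\nabla U)^{-1}$, so $V$ is $C^2$ there.

For $x\in\mathcal D$, write $p=\nabla V(x)$ and $z_j=\xi_j(p)$. Then $x=\sum_jz_j$, and we define
$$k(x)=\sum_jK_jz_j. \tag{16}$$
This map is $C^1$ by (9) and (15). Fenchel's inequality and its equality case give
$$V(x)=\sum_j\Psi_j(z_j),\qquad V\Big(\sum_jz_j'\Big)\le\sum_j\Psi_j(z_j') \tag{17}$$
for every convergent series $\sum_j z_j'$.

As $\|p\|\to\infty$, we have $\Psi_{j_0}(z_{j_0})\to\infty$. Thus $V$ has compact sublevel sets in $\mathcal D$, and $V\to\infty$ exactly when $\|p\|\to\infty$.

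We claim that $\mathcal D=\{V<\infty\}$. At an interior point of the latter set, $V$ has a subgradient, so that point belongs to $\mathcal D$. If $V(x)<\infty$, the points $tx$ with $0\le t<1$ are interior and satisfy $V(tx)\le V(x)$. They remain in a compact subset of $\mathcal D$, so $x\in\mathcal D$.

It follows that $\mathcal D$ is convex and, by (17), contains the nominal ellipsoid. If $x\in\mathcal D$ and $d\in\mathcal J$, then (9), (11), (12) and (15) give $z_j+Ed\in O_j$ for large $j$. Hence $x+Ed\in\mathcal D$ by (17).

Since $Cx+Dk(x)=\sum_jC_{K_j}z_j$, inequality (7) follows from (11) and (14). Next set
$$H=-\sum_{j\ge j_0}p\cdot\bar A_jz_j=\sum_{j\ge j_0}c_j\,\psi'\big(\Phi_j(z_j)/c_j\big)\,g(|z_j|_j).$$
With $r^2=p^TM^{-1}p$, the nominal design and (2) give
$$p\cdot(A_{K_0}z_0+Fu_2)\le\lambda\epsilon_0\Big(r-\frac{r^2}{\sqrt{1+r^2}}\Big)\le\lambda\epsilon_0.$$
This proves (8).

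**Step 4: one design always has room.** Let $V(x)$ be large, and select the index $j$ with
$$c_j^{3/2}\le\|p\|<c_{j+1}^{3/2}.$$
Then $j\to\infty$ as $V\to\infty$. By convexity,
$$\Psi_j(z_j)\le p\cdot z_j\le3j^2\Lambda_jc_{j+1}^{3/2}\le c_j^2/2.$$
So $\Phi_j(z_j)\le c_j/2$, and $\Psi_j=c_j\Phi_j$ near $z_j$. In particular $p=c_j\nabla\Phi_j(z_j)$, and (12) gives
$$\sinh|z_j|_j\ge c_j^{1/2}\Lambda_j^{-2}=e^{j^2/2-O(j)}.$$
Using $H\ge c_jg(|z_j|_j)$ and (12), we conclude that, for large $V$,
$$c_j(1+\cosh|z_j|_j)\le2H,\qquad \|p\|\le H^{5/4},\qquad \Lambda_j\le\Phi_j(z_j)\le V/c_j. \tag{18}$$

**Step 5: the estimates.** For every $i\ge j_0$ and every integer $\ell\ge1$, (12) and (17) imply
$$\frac{(|z_i|_i/2)^{2\ell}}{(2\ell)!}\le g(|z_i|_i/2)\le\frac{2\Lambda_iV}{c_i}.$$
Since $\sum_i\Lambda_i^2(\Lambda_i/c_i)^{1/(2\ell)}<\infty$, the first part of (a) follows. Then $V\le\|p\|\|x\|=O(H^{5/4}V^{1/6})$. Hence $V=O(H^{3/2})$, which gives the second part.

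From now on $j$ is the index of Step 4. We have
$$\nabla^2V=\Big(\sum_i\xi_i'(p)\Big)^{-1}\preceq\xi_j'(p)^{-1}=c_j\nabla^2\Phi_j(z_j).$$
By (10), (13) and (18), $\operatorname{tr}(E^T\nabla^2V\,E)\le2H/j^2$. Also, for any $d$,
$$|p\cdot Ed|\le c_j\int_0^\infty\sinh\big(|e^{\bar A_jt}z_j|_j\big)\,|e^{\bar A_jt}Ed|_j\,dt. \tag{19}$$
Apply Cauchy–Schwarz and $\sinh^2r=(1+\cosh r)g(r)$. With (10) and (18), this yields $\|E^Tp\|^2\le2HV/j^2$ and proves (b).

For (c), let $d\in\mathcal J$, $\|d\|\le b$ and $j\ge4b$. For $0\le h\le1$ we have $g(r+h)\le(1+2h)g(r)+2h$. Integrating and using (9), (11) and (18),
$$\Phi_j(z_j+Ed)\le(1+2b/j)\Phi_j(z_j)+2\Lambda_jb/j\le(1+4b/j)\Phi_j(z_j)\le c_j.$$
Assigning the whole impulse to $z_j$ in (17) therefore gives
$$\Delta\le c_j\big[\Phi_j(z_j+Ed)-\Phi_j(z_j)\big]\le4bV/j.$$
Compactness of sublevel sets and $\mathcal D+E\mathcal J=\mathcal D$ show that $V(x+Ed)\to\infty$ as well. The same estimate applied at $x+Ed$ with $-d$ now gives $\Delta=o(V)$. Convexity of $V$, Taylor's formula for $\Phi_j$, and (10), (13), (18) give
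$$0\le\Delta-p\cdot Ed\le\tfrac12c_j\cosh\big(|z_j|_j+\tfrac14\big)\,b^2/j^2\le2Hb^2/j^2.$$

For (d), we have $\mu>0$. From $\psi(t)\le t\psi'(t)$, (12) and (17), we obtain $V\le\epsilon_0+H/(2\mu)$. By (10), $\int_0^\infty|e^{\bar A_jt}Ed|_j\,dt\le\|d\|/(j\sqrt{2\mu})$. Hence (18) and (19) give $\|E^Tp\|\le2H/(j\sqrt{2\mu})$. ∎

The resulting interface, $u_1=Ru_2+Qx_2+k(x_1-Px_2)$, has no memory. Its design uses no information about the size or timing of the disturbance.

**Proposition 1.** *Assume (4), and let $v=k(x)$ and $x(0)\in\mathcal D$. Let $w$ be the sum of*

1. *the integral of a locally square-integrable signal $d$,*
2. *a Brownian motion with any covariance, and*
3. *a jump process with jumps in $\mathcal J$, finitely many in each bounded interval.*

*Then, almost surely, $x(t)\in\mathcal D$ and $\|y(t)\|\le\epsilon_0+\delta$ for all $t\ge0$.*

*Suppose in addition that $d=0$ and that the jump process is zero or an independent compound Poisson process with bounded, zero-mean jumps. Then, for every $\ell>0$,*
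$$\sup_{t\ge0}\mathbb E\big(\|x(t)\|^\ell+\|v(t)\|^\ell\big)<\infty. \tag{20}$$

*Proof.* By (b) and compactness of sublevel sets, $\|E^T\nabla V\|^2\le c(1+H)(1+V)$ on $\mathcal D$. Together with (8), (b) and Young's inequality, this bounds the Itô drift of $V$ between jumps by $c'(1+\|d\|^2)(1+V)$. Thus
$$(1+V)\exp\Big(-c'\int(1+\|d\|^2)\,dt\Big)$$
is a nonnegative local supermartingale between jumps. It follows that $V$ cannot blow up in finite time. Jumps preserve $\mathcal D$, so (7) proves the first assertion.

For (20), let $\mathcal G$ be the generator of the closed loop at the current value of $u_2$. Since the jumps have mean zero, (8) and (a)–(c) give $\mathcal GV\le-H/2$ for large $V$. They also give
$$\Delta^2\le(\nabla V\cdot Ed)^2+2|\Delta|\,(\Delta-\nabla V\cdot Ed)=o(HV),$$
where $d$ now denotes a jump.

Put $z=1+V$ and $f_\tau(z)=z^2/(\tau+\sqrt z)^2$. For all $\tau\ge0$,
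$$f_\tau/z\le f_\tau'\le2f_\tau/z,\qquad |f_\tau''|\le3f_\tau/z^2,\qquad |\partial_\tau f_\tau|\le2f_\tau/\sqrt z.$$
Fix $t$ and let $\tau=t-s$. Taylor's formula, $\Delta=o(V)$ and (a) show that, outside a sublevel set independent of $\tau$,
$$(\partial_s+\mathcal G)f_{t-s}(z)\le\frac{f_\tau(z)}{z}\Big(-\frac H2+o(H)+2\sqrt z\Big)\le0.$$
On that sublevel set the left side is at most $c''(1+\tau)^{-2}$. We have $f_0(z)=z$ and $f_t(z)\le z$. Itô's formula, localization and Fatou's lemma now give $\mathbb EV(x(t))\le V(x(0))+c''$. By (a), this implies (20). ∎

### C. Linear Systems under White Noise

**Theorem 2.** *Let $w$ be a Brownian motion with nonsingular covariance.*

*(i) If $\Pi E=0$, then for every $\delta>0$ the interface (16) is nondivergent, has sure precision $\epsilon_0+\delta$, and satisfies (20).*

*(ii) If $\Pi E\ne0$, there is $c>0$ such that, even for $u_2=0$, every causal interface almost surely satisfies*
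$$\|x(t)\|\to\infty\qquad\text{or}\qquad \operatorname*{ess\,limsup}_{t\to\infty}\frac{\|y(t)\|}{\sqrt{\log t}}\ge c.$$

*Thus a causal nondivergent interface with finite sure precision exists if and only if $\Pi E=0$.*

*Proof.* Part (i) is Proposition 1, since (20) implies nondivergence by Fatou's lemma.

For (ii), Lemma 1 shows that $\eta=Tx$ obeys $d\eta=(Z\eta+Ly)\,dt+TE\,dw$. Consider a path on which $\liminf\|x\|<\infty$ and $y$ eventually grows at most polynomially. Variation of constants and the exponential decay of $e^{-Zs}$ give
$$\eta(t)+\int_t^\infty e^{-Z(s-t)}TE\,dw(s)=-\int_t^\infty e^{-Z(s-t)}Ly(s)\,ds. \tag{21}$$

Choose a unit vector $\theta$ with $\theta^TTE\ne0$, and put
$$t_i=i^2,\qquad \zeta_i=\theta^T\int_{t_i}^{t_{i+1}}e^{-Z(s-t_i)}TE\,dw(s).$$
The variable $\zeta_i$ is centered Gaussian, is independent of the past at $t_i$, and has variance at least some $b^2>0$. Conditionally on that past, the event
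$$|\theta^T\eta(t_i)+\zeta_i|\ge b\sqrt{\log i}$$
has probability at least $\Pr\{\mathcal N(0,1)\ge\sqrt{\log i}\}$. These probabilities are not summable. By the conditional Borel–Cantelli lemma, the event almost surely occurs infinitely often.

For $t=t_i$, the part of the stochastic integral in (21) beyond $t_{i+1}$ has variance exponentially small in $i$, so it tends to zero almost surely. The left side of (21) therefore has norm at least $\frac b2\sqrt{\log t_i}$ infinitely often. If $\|y(t)\|\le c\sqrt{\log t}$ for almost all large $t$, the right side eventually has norm at most $b'c\sqrt{\log t_i}$, where $b'$ depends only on $Z$ and $L$. This is a contradiction when $b'c<b/2$. ∎

**Remark 2.** Take $C=0$, $D=I$, $E=I$, $F=0$ and $\epsilon_0=0$, and suppose that $A$ has no eigenvalue with positive real part. Then (5) forces $\Pi=0$, and $\mathcal D=\mathbb R^n$. We obtain a static feedback with $\|k\|\le\delta$ that bounds all moments under white noise of any intensity, with no restriction on Jordan blocks. This special case overlaps with [10], [11], and we make no priority claim for it.

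### D. Linear Systems under Impulses without Dwell Time

**Theorem 3.** *(i) If $\Pi E=0$, the interface (16) has sure precision $\epsilon_0+\delta$ for every locally finite sequence of impulses in $\mathcal J$, whatever their sizes and times.*

*(ii) Let $u_2=0$, and let $w$ be compound Poisson with positive rate and bounded jumps. If some causal nondivergent interface has finite sure precision, then almost every jump $d$ satisfies $\Pi Ed=0$ and $d\in\mathcal J$.*

*In particular, for bounded zero-mean Poisson impulses with nonsingular covariance, such an interface exists if and only if $\Pi E=0$ and $\mathcal J=\mathbb R^q$.*

*Proof.* Part (i) and the final sufficiency claim follow from Proposition 1.

In (ii), identity (21) at $t=0$ shows that $\int_0^\infty e^{-Zs}TE\,dw$ is a bounded random variable. It is also infinitely divisible, and a bounded infinitely divisible variable is constant. Its variance is therefore zero, which forces $TEd=0$ for almost every jump.

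Suppose next that $d\notin\mathcal J$ with positive probability. There are $\theta\perp\operatorname{im}D$ and $b>0$ with $\Pr\{\theta^TCEd>b\}>0$. The process $h(t)=\theta^TCx(t)=\theta^Ty(t)$ has a finite essential supremum $h^*$ over times and sample paths.

The set where $h(t-)>h^*-b/2$ is predictable and has positive measure. By the compensation formula for Poisson processes, a jump with $\theta^TCEd>b$ occurs in this set with positive probability. By right continuity, $h$ then exceeds $h^*$ on an interval. This contradicts the definition of $h^*$. ∎

### E. Deterministic Disturbances of Unknown Size

For persistent deterministic disturbances, the error bound always follows from Proposition 1. Boundedness of the state needs more care, because the disturbance may resonate with a zero on the imaginary axis.

**Theorem 4.** *Consider the problem of finding one causal interface that has finite sure precision on a class of disturbances and keeps $x$ bounded for each member of the class.*

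*(i) For the class of all finite-energy disturbances, this is possible if and only if $\Pi E=0$.*

*Suppose now that there is no invariant zero on the imaginary axis.*

*(ii) For the class of all bounded disturbances, it is possible if and only if $\Pi E=0$.*

*(iii) Add to the class in (ii) all impulse trains with bounded amplitudes and a positive dwell time, neither constant being prescribed. Then it is possible if and only if $\Pi E=0$ and $\mathcal J=\mathbb R^q$.*

*In each solvable case, (16) is a solution with sure precision $\epsilon_0+\delta$.*

*Proof.* For necessity, take $u_2=0$. If $TE\ne0$, choose a bounded $d$ supported on $[0,1]$ with $\int_0^1e^{-Zs}TEd(s)\,ds\ne0$. Large multiples of $d$ contradict (21) at $t=0$. In (iii), a single large impulse outside $\mathcal J$ makes the component of $y$ orthogonal to $\operatorname{im}D$ violate any given bound.

For sufficiency in (i), (8), (a) and (b) give $\dot V\le V\|d\|^2$ outside a fixed sublevel set. Hence $V$ is bounded by Grönwall's inequality.

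In (ii) and (iii), (8) and (d) give $\dot V\le c-c'V$ between impulses, with $c'>0$ and $c$ depending on the disturbance bound. For a train with bounded amplitudes and dwell time $t_d$, (c) and compactness give $V^+\le e^{c't_d/2}V^-+c''$ at each impulse. Each flow-and-jump cycle thus contracts $V$ up to an additive constant. So $V$ is bounded, and therefore so is $x$. ∎

### F. The Cost of a Hard Bound

Let $u_2=0$, $x(0)=0$ and $E\ne0$, and let $w$ be standard Brownian motion. Define the effort of a causal interface by
$$J=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\big(\|x\|^2+\|v\|^2\big)\,ds.$$
Let $J_{\rm sure}(\epsilon)$ be its infimum subject to sure precision $\epsilon$. Let $J_{\rm rms}(\epsilon)$ be its infimum subject only to $\limsup_{t\to\infty}\frac1t\mathbb E\int_0^t\|y\|^2ds\le\epsilon^2$. Clearly $J_{\rm rms}\le J_{\rm sure}$.

**Theorem 5.** *Assume $\Pi E=0$. For every $\kappa>0$ there is $\Gamma$, depending on $\kappa$ and the system, such that*
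$$J_{\rm sure}(\Gamma\sigma)\le(1+\kappa)\,J_{\rm rms}(\sigma)\qquad\text{for all }0<\sigma\le1.$$
*Moreover, there is a rational $\beta\ge0$ such that both $J_{\rm sure}(\epsilon)$ and $J_{\rm rms}(\epsilon)$ are $\Theta(\epsilon^{-\beta})$ as $\epsilon\downarrow0$.*

*Proof.* Let $J_*(\sigma)$ be the infimum of $\operatorname{tr}X$ over $X\succeq0$ satisfying
$$[A\ B]X[I\ 0]^T+[I\ 0]X[A\ B]^T+EE^T=0,\qquad \operatorname{tr}\big([C\ D]X[C\ D]^T\big)\le\sigma^2.$$
For an interface with finite effort, $\mathbb E\|x(t)\|^2/t\to0$ along some sequence of times. Along a subsequence, the time-averaged second moments of $(x,v)$ converge. If the root-mean-square constraint holds, Itô's formula shows that their limit is feasible. Thus $J_*\le J_{\rm rms}$.

The function $J_*$ is semialgebraic and nonincreasing. It is finite by Lemma 2 and positive because $E\ne0$. Hence $J_*(\sigma)=\Theta(\sigma^{-\beta})$ on $(0,1]$ for a rational $\beta\ge0$. In particular,
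$$J_*(4^{-i}\sigma)\le c\,4^{\beta i}J_*(\sigma)\qquad(i\ge0,\ 0<\sigma\le1). \tag{22}$$

For each $i\ge0$, take a nearly optimal $X$ at level $4^{-i}\sigma$. Add a small multiple of the stationary covariance of $(x,v)$ under a stabilizing gain with noise matrix $I$. Reusing notation, set $S_i=X_{11}\succ0$ and $K_i=X_{21}S_i^{-1}$. A Schur complement gives
$$A_{K_i}S_i+S_iA_{K_i}^T+EE^T\prec0,\qquad \|C_{K_i}S_i^{1/2}\|\le2\cdot4^{-i}\sigma,$$
$$\operatorname{tr}(S_i+K_iS_iK_i^T)\le(1+\kappa/2)\,J_*(4^{-i}\sigma).$$

We let each design absorb the noise until it is full, and pass the remainder to the next. Fix a smooth $h:[0,\infty)\to[0,1]$ equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. For $\rho>0$, solve successively
$$dz_i=A_{K_i}z_i\,dt+\theta_iE\,dw,\qquad z_i(0)=0,$$
$$q_i=z_i^TS_i^{-1}z_i,\qquad h_i=h\big(q_i/(4^i\rho^2)\big),\qquad \theta_i=(1-h_i)h_0\cdots h_{i-1}.$$
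Each finite subsystem has globally Lipschitz coefficients. When $q_i\ge4^i\rho^2$, the noise in $z_i$ is switched off and $q_i$ decreases. Hence $q_i\le4^i\rho^2$ for all time, and
$$\sum_i\|C_{K_i}z_i\|\le4\rho\sigma. \tag{23}$$

For fixed $t$ and $p$, the variable $p^Tz_i(t)$ is a stochastic integral whose quadratic variation is at most $p^TS_ip$. Thus $\mathbb Ee^{p^Tz_i(t)}\le e^{p^TS_ip/2}$. Averaging over $p\sim\mathcal N(0,S_i^{-1}/2)$ gives $\mathbb Ee^{q_i(t)/4}\le2^{n/2}$. Therefore
$$\Pr\{h_i(t)>0\}\le\pi_i:=2^{n/2}e^{-4^i\rho^2/8}.$$
With $\pi_{-1}=1$, we have $\mathbb E\theta_i^2\le\pi_{i-1}$. The Itô isometry then gives, for every $t$,
$$\mathbb E\big(\|z_i\|^2+\|K_iz_i\|^2\big)\le\pi_{i-1}(1+\kappa/2)\,J_*(4^{-i}\sigma).$$

By (22), the series $x=\sum_iz_i$ and $v=\sum_iK_iz_i$ converge in mean square, uniformly in time. Also $\sum_{i\le N}\theta_i=1-h_0\cdots h_N\to1$ in the same sense. So $(x,v)$ solves (1), $v$ is causal, and (23) gives sure precision $4\rho\sigma$. Minkowski's inequality yields
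$$J\le(1+\kappa/2)\,J_*(\sigma)\Big(1+\sum_{i\ge1}\sqrt{c\,4^{\beta i}\pi_{i-1}}\Big)^2.$$
For $\rho$ large, independently of $\sigma$, this is at most $(1+\kappa)J_*(\sigma)$. Take $\Gamma=4\rho$. The order statement follows from
$$J_*(\epsilon)\le J_{\rm rms}(\epsilon)\le J_{\rm sure}(\epsilon)\le(1+\kappa)J_*(\epsilon/\Gamma).\qquad∎$$

## IV. Example

The robot of [1], [2] is a planar triple integrator following a single integrator, with position as its output. Its system matrix is invertible for every complex $s$. Hence $\Pi=0$ and there are no invariant zeros.

Start with $x(0)=0$, take $E=I_6$, and count $Fu_2$ as part of the disturbance, so that $\epsilon_0=0$. The subspace $\mathcal J$ consists of the velocity and acceleration directions.

### A. Bounded and White-Noise Disturbances

For any $\delta>0$, one memoryless interface keeps the robot within $\delta$ of its plan. By Proposition 1, it does so for plans of any bounded speed, steady winds of any strength, and white noise of any intensity, acting together.

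Theorem 5 gives the effort required when white noise acts alone. Suppose the noise enters the equation for position, velocity or acceleration, and call these cases $r=1,2,3$. The third difference of position with time step $h$ is the sum of a noise term of standard deviation $ch^{r-1/2}$ and $h^3$ times an average of $v$. A root-mean-square error of at most $\epsilon$ therefore requires
$$ch^{r-1/2}\le8\epsilon+h^3\sqrt J.$$
Choosing $h$ so that the left side is $16\epsilon$ gives a lower bound on $J$. Rescaling any stabilizing gain to the time scale $h$ gives a matching upper bound on $J_{\rm rms}$. By Theorem 5,
$$J_{\rm sure}(\epsilon)=\Theta\big(\epsilon^{-2(7-2r)/(2r-1)}\big).$$
The three orders are $\epsilon^{-10}$, $\epsilon^{-2}$ and $\epsilon^{-2/5}$.

### B. Impulse Disturbances

A mechanical impact changes velocity and leaves position unchanged. Such impulses lie in $\mathcal J$, so the same interface keeps precision $\delta$ with no bound on their size and no dwell time.

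The impulses simulated in [2] displace the position itself. If they arrive at Poisson times, Theorem 3 shows that no causal nondivergent interface has finite sure precision, however low the rate. Some restriction on their timing is therefore unavoidable.

## V. Conclusion

For stabilizable linear systems with measured state, a hard error bound under nondegenerate white noise is compatible with a nondivergent state exactly when $H_2$ almost disturbance decoupling is solvable. In that case one memoryless interface preserves the nominal bound, up to any positive tolerance. It does so under white noise, finite-energy disturbances, and arbitrary impulses that do not force the output to jump. With memory, the hard bound under white noise has the same order of cost as its root-mean-square counterpart.

The results assume an exact model and noiseless state measurement. Inputs have a hard bound only if they are included in $y$. Theorem 4 does not settle state boundedness under persistent deterministic disturbances when there are zeros on the imaginary axis. We have also not shown that the memoryless interface (16) attains the optimal order of effort.
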